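# Unbiased Ensemble Conditional Scores: Counting Shared Proposals With and Without Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble conditional score filter estimates the scores of $J$ reverse particles from one set of weighted proposals. A fixed set gives the exact score everywhere only if it equals its target. The proposals are random, however, so their score could still be correct on average. We ask how many proposals this takes, and whether the reverse particles must guide them. Consider posteriors in the unit ball of $\mathbb R^d$, with $d\ge2$, and a noise level $\sigma\le1$. We show that the worst-case number of proposals needed for a small fixed bias has order $\min\{J,\sigma^{-d}\}$ with guidance and $\sigma^{-d}$ without it. The constants depend on $d$ and the tolerance. The lower bounds cover every random choice of locations and weights. For any compactly supported posterior, $J$ guided proposals remove the bias exactly. In one dimension, and for product posteriors, two unguided proposals already do so. These constructions use knowledge of the posterior. Our lower bound also settles a geometric question. In $\mathbb R^n$ with $n\ge3$, Minkowski sums of arbitrarily many $M$-vertex polytopes approximate convex bodies at no better worst-case rate than a single such polytope.

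## 1 Introduction

Score-based filters turn a forecast ensemble into an analysis ensemble by reverse diffusion. At each step, every reverse particle needs the mean of the system state given its own noisy location and the observation. Estimating these means is the central task of the analysis.

The Adaptive Ensemble Conditional Score Filter (AECSF) of Zhang et al. (2026) estimates all of them from one weighted ensemble of proposals. The reverse particles guide the resampling of this ensemble. The main benchmarks use as many proposals as particles, $M=J$, whereas the consistency results let $M\to\infty$. The authors also prove that a fixed proposal measure has the exact score if and only if it equals the tempered target.

That criterion leaves room for randomness. A reverse sampler takes many small steps, and score errors with conditional mean zero average out. A small random ensemble might therefore be unbiased even though each of its realizations has the wrong score. The usual obstructions to importance sampling do not rule this out, because the proposals need not resemble posterior samples. The score is also nonlinear in the weights, so an average of $M$-proposal scores need not be an $M$-proposal score.

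We ask how many shared proposals an unbiased score requires, and how much guidance reduces that number. We make three contributions.

- We show that $J$ guided proposals give unbiased scores to all $J$ reverse particles, for any compactly supported posterior, dimension and noise level. We also characterize the ensembles whose $J$ conditional laws are all unbiased.

- We construct two unguided proposals whose score is unbiased at every point. The construction covers all compactly supported posteriors on the line, and their products in any dimension.

- We prove that this fails for general posteriors once $d\ge2$. In the unit ball, a small fixed bias requires order $\sigma^{-d}$ unguided proposals or order $\min\{J,\sigma^{-d}\}$ guided proposals in the worst case. Both orders are attained, up to constants depending on $d$ and the tolerance.

## 2 Related Work

Agapiou et al. (2017) and Chatterjee & Diaconis (2018) relate the sample size of importance sampling to a divergence between target and proposal. Their proposals are independent draws with prescribed weights. Ma et al. (2024) allow arbitrary locations and weights and determine the best approximation of a one-dimensional Gaussian mixture by one finite mixture. Their lower bounds do not extend to averages of scores, as Theorem 2 shows. Our lower bound allows arbitrary locations, weights and randomization together.

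The closest work to our lower bound concerns Minkowski sums. Shephard (1964) showed that an indecomposable polytope can be approximated by sums only in a trivial way. Bakaev et al. (2025) proved quantitative versions for the simplex. They also observed that other indecomposable polytopes can be well approximated by simple sums, so indecomposability alone gives no rate. We obtain the sharp rate by placing many simplicial obstructions at one scale and counting how many an $M$-piece function can satisfy. The local step is the subgradient argument behind Aleksandrov's maximum principle (Gutiérrez, 2001).

Our constructions rely on classical tools. The reduction to $J$ proposals is a randomized Carathéodory step, as in the cube method (Deville & Tillé, 2004). Recombination is its deterministic relative (Litterer & Lyons, 2012). The two-proposal formula is an exponential representation of a Pick function (Aronszajn & Donoghue, 1956), of the kind used in the theory of hyperbolic complete monotonicity (Bondesson, 1992). We claim no novelty for these tools, only for their consequences for shared proposals.

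## 3 The Shared Ensemble and the Bias of Its Score

Fix one assimilation cycle and write $\mu$ for the posterior. Dividing the noisy state by its signal coefficient gives
$$X=Z+\sigma\xi,\qquad Z\sim\mu,\quad \xi\sim\mathcal N(0,I_d).$$
Let $q$ be the density of $X$. In AECSF, the remaining likelihood factor is the same for all particles, so we absorb it into the shared weights. For a probability measure $\nu$, define
$$K_x(z)=e^{-|x-z|^2/2\sigma^2},\qquad \nu^x=\frac{K_x\,\nu}{\nu(K_x)},\qquad D_\nu(x)=\int z\,\nu^x(\mathrm dz),\qquad s_\nu(x)=\frac{D_\nu(x)-x}{\sigma^2}.$$
For $\nu=\sum_{m\le M}W_m\delta_{z_m}$, this is the AECSF estimator. For $\nu=\mu$, Tweedie's identity gives the exact score. The conditional mean is the gradient of the convex potential
$$\Phi_\nu(x)=\sigma^2\log\int e^{(x\cdot z-|z|^2/2)/\sigma^2}\,\nu(\mathrm dz).\tag{1}$$

Let $\mathbf X=(X_1,\dots,X_J)$ be independent draws from $q$, as in an exact reverse sampler. A *guided ensemble of size $M$* is a random probability measure $\nu$ with at most $M$ atoms, which may depend on $\mathbf X$ in any way. We require only that $\mathbb E[|D_\nu(X_j)|\mid\mathbf X]$ be finite for each $j$. The ensemble is *unguided* if it is independent of $\mathbf X$. In both cases its law may depend on $\mu$ and $\sigma$. Its bias is
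$$\mathcal B=\frac{\sigma}{J}\sum_{j=1}^J\mathbb E\,\Big|\,\mathbb E[s_\nu(X_j)\mid\mathbf X]-s_\mu(X_j)\Big|.\tag{2}$$
The factor $\sigma$ puts the bias on the natural scale, since $\sigma\,\mathbb E|s_\mu(X)|\le\sqrt d$. Conditioning on all $J$ locations is what lets the sampler produce nearly independent members (Section 4.4). For an unguided ensemble, $\mathcal B=\sigma\int|\mathbb E s_\nu-s_\mu|\,q$ does not depend on $J$. Throughout, $B(x,r)$ is a closed ball.

## 4 The Number of Shared Proposals

### 4.1 Removing the bias with guided proposals

The estimator is a ratio, and its bias comes from the random denominator. Guidance can fix all $J$ denominators at once.

**Theorem 1 (guided proposals).** *Let $\mu$ have compact support. Fix $\sigma>0$ and points $x_1,\dots,x_J$, and write $K_j=K_{x_j}$.*

*(a) A random probability measure $\nu$ satisfies $\mathbb E\nu^{x_j}=\mu^{x_j}$ for all $j$ if and only if it is the normalization of a random measure $\tilde\nu$ with*
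$$\mathbb E\tilde\nu=\mu,\qquad \tilde\nu(K_j)=\mu(K_j)\ \text{ almost surely for every } j.\tag{3}$$

*(b) Such a $\nu$ exists with at most $J$ atoms, all in the support of $\mu$. Its law can be chosen measurably in the points. Hence a guided ensemble of size $J$ has $\mathcal B=0$.*

*(c) If $d\ge2$, there is a posterior in the unit ball for which every guided ensemble with fewer than $J$ proposals, all in that ball, has $\mathcal B>0$.*

Appendix A gives the proof. The choice $M=J$ made in AECSF is thus exactly the worst-case threshold for zero bias, when $d\ge2$ and the proposals stay in the unit ball.

Part (a) also describes the AECSF resampling rule. Let $\mu$ be the incoming weighted ensemble, and suppose the likelihood is fully incorporated. The corrected descendants satisfy $\mathbb E\tilde\nu=\mu$, and their selection probabilities give $J^{-1}\sum_j\tilde\nu(K_j)/\mu(K_j)=1$. The rule therefore enforces the average of the $J$ constraints in (3). For one reverse particle, it is exactly unbiased.

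### 4.2 Removing the bias without guidance

An unguided ensemble must be unbiased at almost every location simultaneously. On the line, two proposals with random weights achieve this.

Suppose $\mu$ is supported in $[\alpha,\beta]$, with $\alpha<\beta$. Reweight it by $e^{-z^2/2\sigma^2}$, normalize, and let $\kappa$ be the resulting law of $(z-\alpha)/(\beta-\alpha)$. Define
$$G(s)=\frac1\pi\arg\int_0^1e^{(s+i\pi)t}\,\kappa(\mathrm dt)\in[0,1].\tag{4}$$

**Theorem 2 (two unguided proposals).** *Fix $\sigma>0$.*

*(a) Suppose $\mu((\alpha,\beta))>0$. Then $G$ is the distribution function of a variable $S\in[-\infty,\infty]$. Place proposals at $\alpha$ and $\beta$, with*
$$\frac{W_\beta}{W_\alpha}=\exp\Big(\frac{\beta^2-\alpha^2}{2\sigma^2}-S\Big).$$
*Then $\mathbb E s_\nu(x)=s_\mu(x)$ for every $x\in\mathbb R$.*

*(b) In any dimension, every compactly supported product posterior has an unguided ensemble of size two with $\mathbb E s_\nu=s_\mu$ everywhere.*

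If $\mu((\alpha,\beta))=0$, the posterior itself has at most two atoms. The proposals in (b) generally lie outside the support of $\mu$. Appendix B gives the proof.

### 4.3 Bounding the number of proposals from below

Theorem 2 suggests that suitable random weights might make guidance unnecessary. Our main result shows that they cannot do so in general.

**Theorem 3 (number of proposals).** *For each $d\ge2$ there are $c_d,C_d>0$ such that the following hold for all $J\ge1$ and $0<\sigma\le1$.*

*(a) There is a finitely supported posterior in the unit ball for which every guided ensemble of size $M\le c_d\min\{J,\sigma^{-d}\}$ has $\mathcal B\ge c_d$.*

*(b) There is such a posterior for which every unguided ensemble of size $M\le c_d\sigma^{-d}$ has $\mathcal B\ge c_d$.*

*(c) For $0<\varepsilon\le1$, every posterior in the unit ball has a deterministic ensemble of size at most $(C_d/\varepsilon\sigma)^d$ with $\mathcal B\le\varepsilon$.*

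In (a) and (b), the proposals may lie anywhere in $\mathbb R^d$. Together with Theorem 1(b), these bounds give the orders $\min\{J,\sigma^{-d}\}$ and $\sigma^{-d}$ for any fixed tolerance below $c_d$. Without guidance, randomization therefore saves at most a constant factor over plain quantization in the worst case.

**An inequality that survives averaging.** The proof needs a property of $M$-proposal potentials that is preserved by expectation. Let $t_0,\dots,t_d$ be unit vectors forming a regular simplex $T$ centered at the origin. For a function $f$, define
$$\lambda_{v,r}(f)=\frac1{d+1}\sum_i f(v+rt_i)-f(v),\qquad \gamma_v(f)=\sum_i\big[f(v+t_i)-f(v-t_i/d)\big],$$
$$\ell_v(f)=\lambda_{v,1}(f)-2d\,\gamma_v(f).$$
These functionals are linear and vanish on affine functions. For convex $f$, the quantity $\ell_v(f)$ is positive when $f$ dips at the center of $v+T$ while staying nearly affine on its facets.

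**Proposition 4 (counting inequality).** *Let $d\ge2$, and let the simplices $v+T$, $v\in V$, be disjoint and contained in $B(0,R/2d)$. If $f$ is a maximum of $M$ affine functions, then*
$$\sum_{v\in V}\ell_v(f)\le C_d\,M^{1-1/d}\,\frac{\lambda_{0,R}(f)}{R}.\tag{5}$$
*The same inequality holds for $f=\Phi_\nu$ whenever $\nu$ has at most $M$ atoms.*

Both sides of (5) are linear in $f$, so it also holds for the mean potential of a random ensemble. Appendix C proves the proposition. Appendix D constructs a posterior that violates (5) by a wide margin and converts the violation into bias. The same construction gives a sharp rate for Minkowski sums.

**Corollary 5 (Minkowski sums).** *For $n\ge3$ and $M\ge1$, some polytope in the unit ball of $\mathbb R^n$ has Hausdorff distance at least $c_nM^{-2/(n-1)}$ from every finite Minkowski sum of polytopes with at most $M$ vertices each.*

A single polytope with $M$ vertices approximates any convex body in the unit ball to within $C_nM^{-2/(n-1)}$ (Bronshteyn & Ivanov, 1975). Additional summands therefore do not improve the worst-case rate.

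### 4.4 Reverse sampling with unbiased scores

We return to the noising process $X_\tau=a_\tau Z+\sigma_\tau\xi$, with drift coefficient $f_\tau$ and diffusion amplitude $r_\tau$. Assume that $a_\tau$ and $\sigma_\tau$ are bounded above and away from zero, and that $f_\tau$ and $r_\tau$ are bounded. The linear schedule of AECSF satisfies these conditions.

**Proposition 6 (endpoint error with $M=J$).** *Let $\mu$ be supported in the unit ball. Start $J$ reverse particles independently and take $K$ Euler–Maruyama steps of lengths $\delta_k$, with total length one. Before each step, draw a new ensemble from Theorem 1(b) at the current locations. Let $Y^1,\dots,Y^J$ be the independent chains that use the same initial values and noise but the exact score. Then*
$$\mathbb E|X_K^j-Y_K^j|^2\le C\max_k\delta_k\qquad(j\le J),$$
*where $C$ depends only on the schedule.*

Refining the grid therefore gives independent members while the proposal count stays at $J$. Appendix E gives the proof.

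## 5 Examples

### 5.1 A uniform law: Cauchy weights on two proposals

Let $\kappa$ be uniform on $[0,1]$. The integral in (4) equals $(1+e^s)(-s+i\pi)/(s^2+\pi^2)$, so $S$ is Cauchy with scale $\pi$. Theorem 2 becomes the identity
$$\frac1{1-e^{-u}}-\frac1u=\mathbb E\,\frac1{1+e^{S-u}}.$$
The left side is the tilted mean of a continuous law. The right side averages tilted means of laws on $\{0,1\}$.

### 5.2 The discrete cube: proposal size in high dimension

Let $\mu$ be uniform on $\{-1,1\}^d$ and take $\sigma=1$. Theorem 2(b) uses the two proposals $\pm d\,e_i$ on a random coordinate axis. Their large norm is necessary.

Suppose an unguided ensemble has $\mathcal B=0$ and $M$ proposals of norm at most $\varrho$. Each $z_m\cdot X$ is sub-Gaussian with variance proxy $2\varrho^2$. The sub-Gaussian maximal inequality gives
$$d=\mathbb E[X\cdot D_\mu(X)]=\mathbb E[X\cdot D_\nu(X)]\le\mathbb E\max_m z_m\cdot X\le2\varrho\sqrt{\log M}.$$
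Unguided proposals inside the cube must therefore number at least $e^{d/4}$. With guidance, $J$ vertices of the cube suffice.

## 6 Discussion and conclusion

Guidance changes what the proposal count depends on. In the worst case for $d\ge2$, an unguided ensemble must resolve the whole posterior at the noise scale. A guided ensemble needs only one proposal per reverse particle. The line is exceptional because every obstruction in (5) can be reproduced there by random weights on two endpoints.

Our results have three limits. First, the constructions use the posterior. They are explicit resampling rules when it is a known finite ensemble, but they do not make an unknown posterior cheaper to sample. Second, the constants in Theorem 3 deteriorate with $d$, and we have not optimized them. Third, the lower bounds concern the score at one noise level. They do not by themselves bound the error in the final sampling law. A practical next step is to enforce the individual constraints in (3) when a large proposal ensemble is thinned.

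### AI use statement

This manuscript and its proofs were produced by an AI system and have not been independently refereed.

### Reproducibility statement

The paper contains no numerical experiments. The appendices prove all the stated results.

## A Constructing and characterizing guided ensembles

**Proof of Theorem 1(a).** Under (3), we have $\mathbb E\nu^{x_j}=K_j\,\mathbb E\tilde\nu/\mu(K_j)=\mu^{x_j}$.

Conversely, suppose all the conditional laws are unbiased. Put $U=\nu(K_k)/\nu(K_j)$. Since $U=\nu^{x_j}(K_k/K_j)$ and $U^{-1}=\nu^{x_k}(K_j/K_k)$,
$$\mathbb EU=\frac{\mu(K_k)}{\mu(K_j)},\qquad \mathbb EU^{-1}=\frac{\mu(K_j)}{\mu(K_k)}.$$
This is equality in Jensen's inequality, so $U$ is almost surely constant. Hence $b=\nu(K_j)/\mu(K_j)$ does not depend on $j$. The measure $\tilde\nu=\nu/b$ satisfies the second condition in (3). It also satisfies $K_1\,\mathbb E\tilde\nu=K_1\mu$, which gives the first. ∎

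**Proof of Theorem 1(b).** First let $\mu$ have finite support, and start from its weight vector $w$. While more than $J$ weights are positive, choose a vector $b\ne0$, supported on positive weights, with $\sum_mb_mK_j(z_m)=0$ for all $j$. The kernels are positive, so $b$ has entries of both signs. Let $h_\pm>0$ be the largest steps for which $w\pm h_\pm b\ge0$. Move to $w+h_+b$ with probability $h_-/(h_++h_-)$, and otherwise to $w-h_-b$.

Each move preserves the $J$ kernel sums, preserves $w$ in expectation, and removes an atom. The final measure satisfies (3).

For general $\mu$, let $\mathcal P_J$ be the weakly compact set of probability measures on $\operatorname{supp}\mu$ with at most $J$ atoms. The map $(\nu,x)\mapsto\nu^x$ is jointly continuous on measures carried by this compact support. Approximate $\mu$ weakly by finitely supported measures on its support. A subsequential limit of the resulting laws on $\mathcal P_J$ satisfies $\mathbb E\nu^{x_j}=\mu^{x_j}$ for all $j$.

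The same continuity shows that the set of valid laws has a closed graph in $(x_1,\dots,x_J)$. Its sections are nonempty and compact, so the Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. ∎

**Proof of Theorem 1(c).** Let $\mu$ be uniform on distinct unit vectors $u_1,\dots,u_J$. Choose $\delta>0$ so that the caps $\{z\in B(0,1):u_j\cdot z>1-\delta\}$ are disjoint. An ensemble in $B(0,1)$ with fewer than $J$ atoms misses one cap. At any locations it therefore satisfies
$$\sum_j\big(1-u_j\cdot D_\nu(x_j)\big)\ge\delta,$$
since every term is nonnegative. The inequality persists under conditional expectation.

As $h\to\infty$, $D_\mu(hu_j)\to u_j$. The corresponding sum for $\mu$ is thus below $\delta/2$ on a nonempty open set of locations. This set has positive probability, so $\mathcal B>0$. ∎

## B Computing the two-proposal ensemble

**Proof of Theorem 2(a).** Put $L(w)=\int e^{wt}\kappa(\mathrm dt)$, $u=(\beta-\alpha)x/\sigma^2$ and $\varsigma(u)=1/(1+e^{-u})$. Then
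$$D_\mu(x)=\alpha+(\beta-\alpha)\frac{L'(u)}{L(u)},\qquad D_\nu(x)=\alpha+(\beta-\alpha)\,\varsigma(u-S).$$
We must show that $G$ is nondecreasing and that $L'(u)/L(u)=\mathbb E\varsigma(u-S)$.

Since $\kappa$ charges $(0,1)$, we have $\operatorname{Im}L(u+iy)>0$ for $0<y\le\pi$. Also $L(u)>0$. Hence $\theta(u,y)=\arg L(u+iy)$ is bounded and harmonic in the strip $0<y<\pi$, and continuous on its closure. Its boundary values are $0$ and $\pi G$.

On the upper boundary, $\pi G'(s)=\operatorname{Im}(L'\bar L)/|L|^2$. Symmetrizing the numerator gives
$$\operatorname{Im}(L'\bar L)(s+i\pi)=\frac12\iint(t-t')\sin\big(\pi(t-t')\big)\,e^{s(t+t')}\,\kappa(\mathrm dt)\kappa(\mathrm dt')\ge0,$$
because $|t-t'|\le1$. Thus $G$ is a distribution function, with any remaining mass at $\pm\infty$.

The Poisson formula for bounded harmonic functions in a strip (Widder, 1961) reads
$$\theta(u,y)=\frac12\int_{\mathbb R}\frac{\sin y}{\cosh(u-s)+\cos y}\,G(s)\,\mathrm ds.$$
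Divide by $y$ and let $y\downarrow0$. By the Cauchy–Riemann equations, the left side tends to $L'(u)/L(u)$. Since $\varsigma'(t)=1/(2+2\cosh t)$, dominated convergence and Fubini's theorem give
$$\frac{L'(u)}{L(u)}=\int\varsigma'(u-s)\,G(s)\,\mathrm ds=\mathbb E\,\varsigma(u-S).\qquad∎$$

**Proof of Theorem 2(b).** Let $\mu=\bigotimes_i\mu_i$. Reweight $\mu_i$ by $e^{-z^2/2\sigma^2}$, take the $d$-fold convolution, reweight by $e^{z^2/2\sigma^2}$, and normalize. The result $\mu_i'$ has compact support. Convolution multiplies Laplace transforms, so $D_{\mu_i'}=d\,D_{\mu_i}$.

Choose $i$ uniformly, and place the two-proposal ensemble for $\mu_i'$ on the $i$th coordinate axis. Its conditional weights depend only on $x_i$. Therefore
$$\mathbb ED_\nu(x)=\frac1d\sum_iD_{\mu_i'}(x_i)\,e_i=D_\mu(x).\qquad∎$$

## C Using subgradients to prove the counting inequality

The simplex $T$ lies in $B(0,1)$ and contains $B(0,1/d)$. Its facet opposite $t_i$ has centroid $-t_i/d$.

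We use one elementary fact. A nonnegative concave function on a $k$-simplex is at most $k+1$ times its value at the centroid. Indeed, for any $y$ in the simplex, the centroid equals $\frac1{k+1}y+\frac k{k+1}y'$ for some $y'$ in the simplex.

**Proof of Proposition 4.** Let $f$ be a maximum of $M$ affine functions. On a simplex $v+rT$, let $A$ be the affine function that agrees with $f$ at the vertices, and put $\psi=A-f$. On this simplex, $\psi$ is concave and nonnegative, with $\psi(v)=\lambda_{v,r}(f)$. Any subgradient $p$ of $f$ at $y$ satisfies
$$(p-\nabla A)\cdot(y'-y)\le\psi(y)-\psi(y')\qquad\text{for all }y'.\tag{6}$$

*All relevant subgradients lie in one ball.* Apply this notation to $RT$, with affine function $A_*$. On $RT$ we have $0\le\psi\le(d+1)\lambda_{0,R}(f)$. For $y\in B(0,R/2d)$, the simplex contains $B(y,R/2d)$. By (6), every subgradient at such a $y$ lies in $B(\nabla A_*,H)$, where
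$$H=2d(d+1)\,\lambda_{0,R}(f)/R.$$

*Each positive term produces a ball of subgradients.* Fix $v\in V$ with $\ell_v(f)>0$, and use the notation for $v+T$, with affine function $A_v$. Put $\rho_v=\lambda_{v,1}(f)/2$. We have
$$\gamma_v(f)=\sum_i\psi(v-t_i/d)\ge0.$$
Hence $0<\ell_v(f)\le2\rho_v$. Applying the elementary fact to each facet gives $\psi\le d\gamma_v(f)<\rho_v$ on the boundary of $v+T$.

Let $p\in B_v:=B(\nabla A_v,\rho_v)$ and $g(y)=f(y)-p\cdot y$. At every boundary point $y$,
$$g(y)-g(v)=\psi(v)-\psi(y)+(\nabla A_v-p)\cdot(y-v)>2\rho_v-\rho_v-\rho_v=0.$$
The convex function $g$ therefore attains its global minimum, and all its minimizers lie in the interior of $v+T$. In particular, $p$ is a subgradient of $f$ at a point of $v+T$ and at no point outside it. The balls $B_v$ are thus disjoint and contained in $B(\nabla A_*,H)$.

*Each ball is close to one of the $M$ slopes.* Let $z$ be the slope of an affine piece active at $v$. It is a subgradient at $v$. Taking $y=v$ and $y'\in B(v,1/d)$ in (6) gives $|z-\nabla A_v|\le2d\rho_v$.

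*Counting the balls.* Consider the radii $\rho_v\in(s/2,s]$, where $s=2^{-k}H$ and $k\ge0$. Comparing volumes in $B(\nabla A_*,H)$ shows that there are at most $2^{(k+1)d}$ such balls. Each also lies within distance $(2d+1)s$ of one of the $M$ slopes, so there are at most $(4d+2)^dM$. Therefore
$$\sum_v\rho_v\le(4d+2)^dH\sum_{k\ge0}2^{-k}\min\{2^{kd},M\}\le4(4d+2)^dH\,M^{1-1/d}.$$
For the last inequality, split the sum at $2^k=M^{1/d}$. Both parts are geometric because $d\ge2$. Since $\ell_v(f)\le2\rho_v$ for the positive terms, (5) follows.

*Passing to potentials.* Let $G_1,\dots,G_M$ be independent centered standard Gumbel variables. The classical Gumbel-max identity gives
$$\Phi_\nu(x)=\mathbb E\max_m\big\{x\cdot z_m-|z_m|^2/2+\sigma^2(\log W_m+G_m)\big\}.$$
Inequality (5) is linear in finitely many values of $f$, so it passes to this expectation. ∎

## D How the counting inequality forces bias

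In this appendix, $c$ and $C$ are positive constants that depend only on $d$ and may change between lines.

### D.1 Controlling a monotone field from nearby points

A field $F$ is monotone if $(F(x')-F(x))\cdot(x'-x)\ge0$ on its domain. Gradients of convex functions, and their expectations, are monotone.

**Lemma D.1 (local control).** *Let $F$ be monotone, and fix a point $x$ in its domain, a vector $p$, and $\epsilon>0$. Suppose that every ball of radius $\epsilon$ centered at distance $2\epsilon$ from $x$ contains a point $x'$ with $|F(x')-p|\le b$. Then $|F(x)-p|\le3b$.*

*Proof.* Let $w=F(x)-p\ne0$, and take $x'$ in the ball centered at $x+2\epsilon w/|w|$. Then
$$\epsilon|w|\le w\cdot(x'-x)\le(F(x')-p)\cdot(x'-x)\le3\epsilon b.\qquad∎$$

### D.2 Constructing the posterior

For large $R$, let $\mu$ be uniform on the points
$$v-t_i,\qquad v\in10\mathbb Z^d\cap B(0,3R),\quad0\le i\le d.$$
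Its support lies in $B(0,4R)$, so $|D_\mu|\le4R$. Let $V_0=10\mathbb Z^d\cap B(0,R/4d)$. For large $R$, we have $|V_0|\ge cR^d$, and the simplices $v+T$ with $v\in V_0$ satisfy the hypothesis of Proposition 4. The noise level will be a constant $\sigma=\eta\le1$.

Fix $v\in V_0$ and $x\in B(v,3)$. The atoms $v-t_i$ are within distance $4$ of $x$, and all others are at distance at least $6$. Taking the maximum over the atoms $z$ therefore gives
$$f_0(x):=\max_z\{x\cdot z-|z|^2/2\}=(\text{affine function of }x)+\max_i\{-t_i\cdot(x-v)\}.$$
The last term is zero at $v$ and equals $1/d$ on the boundary of $v+T$. Hence
$$\ell_v(f_0)=1/d.\tag{7}$$

Let $\delta(x)\le4$ be the distance from $x$ to the support, and put
$$\omega_z=\exp\Big(-\frac{|x-z|^2-\delta(x)^2}{2\eta^2}\Big)\le e^8e^{-|x-z|^2/2}.$$
Summing over the lattice gives $1\le\sum_z\omega_z\le C$ and $\sum_z\omega_z|x-z|^2\le C$, uniformly in $\eta\le1$ and $R$. By (1),
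$$\Phi_\mu=f_0+\eta^2\log\sum_z\omega_z+\text{constant}.$$
We can thus fix $\eta$, depending only on $d$, so that
$$\ell_v(\Phi_\mu)\ge\frac1{2d}\qquad(v\in V_0).\tag{8}$$

We record two further properties. Since $\nabla D_\mu(x)=\operatorname{Cov}(Z\mid X=x)/\eta^2$, the field $D_\mu$ is $L$-Lipschitz on each $B(v,3)$, with $L$ depending only on $d$. Also, $\mu$ has at most $CR^d$ atoms, and every point of $B(0,2R)$ is within distance $5\sqrt d+1$ of one of them. Hence
$$q\ge cR^{-d}\quad\text{on }B(0,2R).\tag{9}$$

### D.3 Bounding the bias

**Proposition D.2 (bias at a fixed scale).** *There are $A,R_0,c_*>0$, depending only on $d$, with the following property. If $R\ge R_0$, $J\ge AR^d$ and $M\le c_*R^d$, then every guided ensemble of size $M$ for this posterior has $\mathcal B\ge c_*$ at $\sigma=\eta$.*

*Proof.* We choose a constant $\epsilon\le1/2$ below, followed by $A$, $R_0$ and $c_*$. Fix a set $I$ of $J_0=\lceil AR^d\rceil$ particle indices. Until the last step, we consider only these particles.

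*A good event.* Call $v\in V_0$ covered if every ball of radius $\epsilon$ centered in $B(v,2)$ contains a particle. An $\epsilon/2$-net of $B(v,2)$ and (9) show that this fails with probability at most $C\epsilon^{-d}e^{-c\epsilon^dA}$. Choose $A$ to make this at most $1/8$. By Markov's inequality, at least half of $V_0$ is covered with probability at least $3/4$.

Similarly, an $R/8$-net, (9) and Chebyshev's inequality give a constant $c_1>0$ with the following property. For large $R$, with probability at least $3/4$, every ball of radius $R/4$ centered in $B(0,3R/2)$ contains at least $c_1J_0$ particles. Both events hold with probability at least $1/2$. Condition on a value of $\mathbf X$ for which they hold.

*The mean potential.* Apply Lemma D.1 to each realization of $D_\nu$, with $p=0$ and radius $R/4$. This gives
$$\sup_{B(0,R)}|D_\nu|\le3\max_{j\in I}|D_\nu(X_j)|,$$
which is conditionally integrable. We may therefore define
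$$F(x)=\mathbb E[D_\nu(x)\mid\mathbf X],\qquad\bar\Phi(x)=\mathbb E[\Phi_\nu(x)-\Phi_\nu(0)\mid\mathbf X]$$
on $B(0,R)$, and define $F$ at the particles as well. The field $F$ is monotone. Increments of $\bar\Phi$ are line integrals of $F$, and $\bar\Phi$ satisfies (5).

Write $e_j=|F(X_j)-D_\mu(X_j)|$ and $\bar e=J_0^{-1}\sum_{j\in I}e_j$. We show that $\bar e\ge c$. We may assume $\bar e\le1$.

*The right side of (5).* Each of the balls of radius $R/4$ above contains a particle with $e_j\le1/c_1$. For large $R$, that particle has $|F(X_j)|\le5R$. Lemma D.1 gives $|F|\le15R$ on $B(0,R)$, so
$$\lambda_{0,R}(\bar\Phi)\le15R^2.\tag{10}$$

*The left side of (5).* Let $v$ be covered, and let $E_v$ be the sum of $e_j$ over the particles in $B(v,3)$. For $x\in B(v,1)$, apply Lemma D.1 with $p=D_\mu(x)$ and $b=E_v+3L\epsilon$. It gives
$$|F(x)-D_\mu(x)|\le3E_v+9L\epsilon.$$
The functional $\ell_v$ is a combination of increments $f(y)-f(v)$ with $|y-v|\le1$. Its absolute coefficients sum to at most $1+4d(d+1)$. Choose $\epsilon$ so that $9L\epsilon\,(1+4d(d+1))\le1/(4d)$. Then (8) gives
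$$\ell_v(\bar\Phi)\ge\frac1{4d}-CE_v.\tag{11}$$

*Combining the bounds.* Apply (5) with $V$ equal to the set of covered points. The balls $B(v,3)$ are disjoint, so (10) and (11) give
$$cR^d-C\sum_{j\in I}e_j\le CRM^{1-1/d}\le Cc_*^{1-1/d}R^d.$$
For small $c_*$, this forces $\sum_{j\in I}e_j\ge cR^d$, and hence $\bar e\ge c$.

We have shown that $\mathbb E\bar e\ge c/2$ for every $I$. Averaging over $I$ gives $\mathcal B=(\eta J)^{-1}\sum_j\mathbb Ee_j\ge c/(2\eta)$. Decreasing $c_*$ if necessary completes the proof. ∎

**Proof of Theorem 3(a) and (b).** The bias (2) is unchanged when states, particles and $\sigma$ are multiplied by a common factor. Take
$$R=\min\{(J/A)^{1/d},\ \eta/(4\sigma)\},$$
so that $R^d\ge c\min\{J,\sigma^{-d}\}$. If $R\ge R_0$, scale the posterior of Proposition D.2 by $\sigma/\eta$. Its support then lies in the unit ball, and (a) follows. If $R<R_0$, then $\min\{J,\sigma^{-d}\}$ is bounded by a constant. In that case, (a) is vacuous for small $c_d$ because $M\ge1$.

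An unguided ensemble is a guided ensemble for every $J$, with the same bias. Taking $J\ge\sigma^{-d}$ in (a) proves (b). ∎

### D.4 Attaining the bound by quantization

**Proof of Theorem 3(c).** For $0<\epsilon\le1$, take an $\epsilon\sigma$-net of the unit ball with at most $(3/\epsilon\sigma)^d$ points. Let $Z'$ be a net point nearest to $Z$, and let $\nu$ be its law. Put
$$\xi'=(X-Z')/\sigma,\qquad \Delta=(|\xi|^2-|\xi'|^2)/2,\qquad U=e^{|\xi|+1}.$$
Then $|\xi'-\xi|\le\epsilon$ and $|\Delta|\le\epsilon(|\xi|+1)$. In particular, $|e^\Delta-1|\le\epsilon U^2$ and $e^{-\Delta}\le U$.

Write $\mathbb E_X$ for expectation given $X$. We have
$$\sigma s_\mu(X)=-\mathbb E_X\xi,\qquad\sigma s_\nu(X)=-\frac{\mathbb E_X[\xi'e^\Delta]}{\mathbb E_Xe^\Delta}.$$
Using $1/\mathbb E_Xe^\Delta\le\mathbb E_Xe^{-\Delta}$ and then Hölder's inequality,
$$\sigma|s_\nu(X)-s_\mu(X)|\le\epsilon+\mathbb E_X\big[|\xi-\mathbb E_X\xi|\,|e^\Delta-1|\big]\,\mathbb E_Xe^{-\Delta}\le\epsilon+2\epsilon\,\mathbb E_XU^4.$$
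Since $\xi$ is standard Gaussian, $\mathcal B\le C\epsilon$ with $C\ge1$. Take $\epsilon=\varepsilon/C$. ∎

### D.5 Transferring the bound to Minkowski sums

**Proof of Corollary 5.** Put $d=n-1$. Using the atoms $z$ from Appendix D.2, define
$$P=\operatorname{conv}\{(z/R,\ |z|^2/2R^2)\}\subset B(0,9).$$
Its support function satisfies $R^2h_P(x/R,-1)=f_0(x)$.

Let $Q$ be a Minkowski sum of polytopes with at most $M$ vertices each. Support functions add, so $f(x)=R^2h_Q(x/R,-1)$ is a sum of maxima of $M$ affine functions. It therefore satisfies (5).

If $P$ and $Q$ are at Hausdorff distance $\delta$, then $|f-f_0|\le\sqrt2R^2\delta$ on $B(0,R)$. Suppose $\delta\le cR^{-2}$ for a sufficiently small $c$. By (7), $\ell_v(f)\ge1/(2d)$ for all $v\in V_0$. Since $f_0$ is $4R$-Lipschitz, $\lambda_{0,R}(f)\le5R^2$. Inequality (5) now gives $R^d\le CRM^{1-1/d}$.

This is false when $R$ is a sufficiently large constant multiple of $M^{1/d}$. For that choice, $\delta\ge cM^{-2/d}$. Scaling $P$ by $1/9$ completes the proof. ∎

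## E How unbiased errors propagate through reverse sampling

**Proof of Proposition 6.** Let $\theta_k$ be the diffusion time at the start of step $k$, and put $\alpha_k=\delta_kr_{\theta_k}^2$. With $s_{\theta_k}$ the exact score, the deterministic part of the reference step is
$$\Psi_k(x)=(1-\delta_kf_{\theta_k})x+\alpha_ks_{\theta_k}(x).$$
The posterior lies in the unit ball, so its conditional covariances have norm at most one. The score is therefore Lipschitz with constant $\sigma_{\theta_k}^{-2}+a_{\theta_k}^2\sigma_{\theta_k}^{-4}$. Hence $\Psi_k$ is $(1+C\delta_k)$-Lipschitz.

Let $\zeta_k^j$ be the score error of particle $j$ at step $k$. By Theorem 1(b), it has mean zero given the entire past. The proposals also lie in the unit ball, so $\mathbb E|\zeta_k^j|^2\le a_{\theta_k}^2/\sigma_{\theta_k}^4$. The common noise cancels, leaving
$$X_k^j-Y_k^j=\Psi_k(X_{k-1}^j)-\Psi_k(Y_{k-1}^j)+\alpha_k\zeta_k^j.$$
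The cross term vanishes in expectation. Thus
$$\mathbb E|X_k^j-Y_k^j|^2\le(1+C\delta_k)^2\,\mathbb E|X_{k-1}^j-Y_{k-1}^j|^2+C\delta_k^2.$$
Iterating and using $\sum_k\delta_k=1$ gives $\mathbb E|X_K^j-Y_K^j|^2\le C\sum_k\delta_k^2\le C\max_k\delta_k$. ∎
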